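# A Group Theoretic Approach for Counting Demonstrations in Workflow Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

The workflow miner WIT uses dataflow to generalize from very few traces. How many does it need? We study witty workflows with a strongly connected body, one entry and one exit, demonstrated by runs in which every input takes the most recent value supplied to it. When each action has one input and one output, the dataflow defines a finitely presented group $G$, and every sound learner needs at least $1+\operatorname{rank}G$ runs. WIT attains this bound under a return condition, which is itself necessary for learning from one run. Every finitely presented group occurs. Consequently it is undecidable whether one run suffices, even for a single loop around a three-way branch that three short runs are known to teach. When one run does suffice, no computable function of the workflow's size bounds its length. With such actions and a two-way branch, the question is decidable.

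## 1 Introduction

Demonstrations are expensive, because each one takes the time of an expert. Yaman, Oates and Burstein [2009] designed their algorithm WIT to get more out of each demonstration by comparing the data dependencies of its steps, and they deployed it in a system that sees a single execution. They also identified a class of targets, the *witty* workflows, each of which WIT recovers from some finite set of executions.

Their theorem does not say which targets can be recovered from one execution, or how many executions a given target needs. In this paper we study that number. We consider targets with a strongly connected body, one entry and one exit. A demonstration is an actual run of the target, in which each input receives the latest value produced for it.

The answer is algebraic. The cycles of the control flow form a free group, and the different routes along which values travel impose relations on it. Suppose that each action has one input and one output. Then the number of demonstrations is at least one more than the least number of generators of the resulting group. Equality holds for *returning* workflows, in which every arc of the body lies on a loop that WIT can close within a run. For actions of any arity we prove a corresponding formula in terms of covering graphs. The lower bounds hold for every learner that is sound for witty workflows.

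We then show that every finitely presented group arises from one loop around one multiway branch. This yields workflows with a three-way branch, each of which is learned from three runs of at most five iterations, for which no algorithm can tell whether fewer runs would do. The cost of using fewer runs, when that is possible, exceeds every computable bound. For these loops, with one input and one output per action, three arms is the exact threshold of undecidability.

## 2 Definitions

We use the model of [Yaman *et al.*, 2009]. A workflow $W=\langle C,D\rangle$ has a *control flow* $C$, a directed graph with a start node $s$, an end node $t$ and an action at every other node. A *port* is an input or an output of a node. The *dataflow* $D$ is a set of *data arcs*, each from an output port to an input port. A *production* is the sequence of action instances along a directed walk from $s$ to $t$, together with dependencies between instances, each lying over a data arc. Dependencies never involve $s$ or $t$, so we omit data arcs at these nodes.

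A *web* is a connected component of the undirected graph formed by the ports and data arcs.

**Definition 1 (Witty workflow)** *A workflow is witty iff two nodes with the same action are equal whenever*

- *(W1) all their corresponding inputs lie in the same webs, or they have outputs and all their corresponding outputs lie in the same webs; or*
- *(W2) they have a common predecessor or a common successor.*

This restates the original definition. The base context separates all nodes exactly when the context with one token per node and one per web is closed.

A *supplier* of an input port $q$ is a node with a data arc to $q$. A *supply path* for a data arc from node $m$ to an input $q$ of node $n$ is a directed walk of positive length from $m$ to $n$ with no supplier of $q$ in its interior. We assume that in a target every data arc has a supply path, and that no node has two data arcs to the same input.

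**Definition 2 (Run)** *A chain is a directed walk from $s$, with a dependency for each occurrence of a supply path in it. A run is a chain that ends at $t$.*

Thus an input is read from the most recently executed supplier. If no supplier has been executed, the value comes from outside and no dependency is recorded. Every run is a production. Productions in general may also use outdated values, and we return to this after Corollary 1.

A workflow is *cyclic* if $s$ has a single successor $f$, $t$ has a single predecessor $g$, and the *body* $K=C-\{s,t\}$ is strongly connected. It is *unary* if each action has exactly one input and one output.

A *switch loop* is a cyclic workflow whose body consists of a path from $f$ to a branch node (the *trunk*), internally disjoint paths from the branch node to $g$ (the *arms*), and the arc $(g,f)$. The *iteration* $x_a$ is the cycle from $g$ through the trunk and arm $a$.

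From now on the target $W$ is finite, cyclic and witty. A *walk* may traverse arcs backwards unless it is called directed.

## 3 WIT as a Closure

### 3.1 Congruences

Given a set $S$ of runs, WIT joins them at $s$ and at $t$. We call the nodes of this graph *positions*. A *congruence* consists of an equivalence $\sim$ on positions and an equivalence $\approx$ on their ports. The relation $\sim$ leaves $s$ and $t$ alone and relates only positions with the same action. The following rules must hold.

- (R1) The two ports of a dependency are equivalent.
- (R2) Corresponding ports of equivalent positions are equivalent.
- (R3) Positions with the same action are equivalent if all their corresponding inputs are, or if they have outputs and all their corresponding outputs are.
- (R4) Positions with the same action are equivalent if their predecessors are, or if their successors are.

Rules R1–R3 are WIT's context axioms and step merges, and R4 is its context merge. We place tokens on ports, so a port with no dependency starts with a token of its own. As in Example 1 of [Yaman *et al.*, 2009], having no outputs does not force a merge.

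WIT applies these rules until none is violated. Hence $WIT(S)$ is the quotient by the least congruence, and we call positions *merged* if that congruence relates them. By the rules, $WIT(S)$ is witty and produces $S$.

By R4, two traversals of the same directed walk are merged position by position once their first positions, or their last positions, are merged. We call this *zipping*.

**Lemma 1** *Let $W'$ be a witty workflow, possibly infinite. Suppose a map from positions to nodes of $W'$ preserves $s$, $t$, actions and control arcs, and sends dependencies to data arcs. Then merged positions have the same image.*

*Proof.* Relate positions with the same image, and ports whose images share a web. This is a congruence, by (W1) and (W2), so it contains the least one. ∎

In particular there is a natural map $WIT(S)\to W$. By R4, a walk in $K$ has at most one lift from a given node of $WIT(S)$.

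We say that $S$ *teaches* $W$ if this map is an isomorphism of both control flow and dataflow. Let $d(W)$ be the least number of runs that teach $W$.

Call a learner *sound* if, given productions of any witty workflow, it outputs a workflow all of whose productions belong to that target. WIT is sound by Lemma 1, and no sound learner can do better.

**Lemma 2** *Let $S$ be a finite nonempty set of runs of $W$. If the output of some sound learner on $S$ has every production of $W$, then $S$ teaches $W$.*

*Proof.* $WIT(S)$ is witty and produces $S$, so by soundness it has every production of $W$. By (W2), every directed walk from $s$ to $t$ in $W$ therefore lifts to such a walk in $WIT(S)$.

Suppose nodes $c,c'$ of $WIT(S)$ have the same image. Take directed walks from $s$ to $c$ and from $c'$ to $t$, and lift the concatenation of their images. Lifts are unique forwards from $s$ and backwards from $t$, so $c=c'$. The natural map is thus injective. It is onto the control arcs and data arcs because each of them occurs in some run. ∎

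### 3.2 Null loops

Call a chain *primed* if it has visited every node of $K$.

**Definition 3 (Returning workflow)** *A closed directed walk $\lambda$ in $K$ is null iff, for every primed chain $\sigma$ ending where $\lambda$ starts, the least congruence on $\sigma\lambda$ merges the two ends of $\lambda$. The workflow is returning iff every arc of $K$ lies on a null loop.*

Extending a chain changes none of its dependencies, and adding chains can only add merges. So a null loop closes whenever it is traversed after a primed chain, in any sample.

Part (a) of the next lemma gives a syntactic source of null loops: calling an action again with unchanged arguments. Part (c) says that null loops let a demonstrator simulate walking backwards.

**Lemma 3**

*(a) Suppose every input of a node $n$ has a supplier. A closed directed walk at $n$ that meets none of these suppliers is null.*

*(b) Suppose $\alpha\beta$ is null. When $(\beta\alpha)^2$ is traversed after a primed chain, its start, middle and end are merged.*

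*(c) Suppose $W$ is returning. For every walk $\omega$ in $K$ there is a directed walk $\omega^\ast$ with the same ends and the following property. When $\omega^\ast$ is traversed from position $p$ to position $p'$ after a primed chain, $\omega$ lifts to a walk in the quotient from the class of $p$ to the class of $p'$.*

*Proof.* (a) The two visits of $n$ read every input from the same earlier instance, so R1 and R3 merge them.

(b) The ends of the middle factor $\alpha\beta$ are merged. Zip the two copies of $\beta$ backwards and the two copies of $\alpha$ forwards.

(c) Keep the forward steps of $\omega$. For a backward step over an arc $e$, part (b) provides a null loop $\beta e$ ending in $e$. Replace the step by $\beta e\beta$. Both copies of $\beta$ start in the same class $c$, so they end in the same class $c'$. The traversal of $e$ gives an arc from $c'$ to $c$, as required. ∎

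## 4 Theoretical Results

### 4.1 The number of demonstrations

Let $F=\pi_1(K,g)$ be the free group of closed walks at $g$, taken up to backtracking. We use the standard correspondence between subgroups and connected covering graphs [Stallings, 1983]. A subgroup $H\le F$ gives a covering $K_H\to K$ with a base node $\hat g$. A closed walk at $g$ lifts to a closed walk at $\hat g$ iff it lies in $H$.

Give each node of $K_H$ the action of its image, and add a data arc for every lift of every supply path. Then $K_H$ is an unrolled version of the body, and it satisfies (W2). We call $H$ *witty* if $K_H$ also satisfies (W1). Let $\rho(W)$ be the least size of a subset of $F$ that is contained in no proper witty subgroup.

**Theorem 1** *Let $W$ be cyclic and witty. Then $d(W)\ge 1+\rho(W)$, with equality if $W$ is returning.*

*Proof. Lower bound.* Suppose runs with body walks $\omega_0,\dots,\omega_k$ teach $W$. Let $H$ be a witty subgroup containing the $k$ elements $\omega_0^{-1}\omega_j$, $1\le j\le k$. We show that $H=F$.

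Lift $\omega_0$ so that it ends at $\hat g$, and let $\hat f$ be its first node. Then every $\omega_j$ lifts to a walk from $\hat f$ to $\hat g$. Attaching $s$ to $\hat f$ and $t$ to $\hat g$ gives a witty workflow to which the sample maps. By Lemma 1, so does $WIT(S)\cong W$. Thus the covering has a section through $\hat g$, and $H=F$.

*Upper bound.* Let $h_1,\dots,h_\rho$ be closed walks at $g$ that lie together in no proper witty subgroup. Fix a chain $\tau$ ending at $g$ that traverses every arc of $K$ and a supply path for every data arc.

Enumerate all pairs $(\omega,\pi)$ in which $\omega$ is a walk from $g$ and $\pi$ is a directed walk in $K$, possibly empty, from the end of $\omega$. For the $m$-th pair put
$$\lambda_m=\omega^\ast\,\pi\,\big((\omega\pi)^{-1}\big)^\ast .$$
This loop is null, by Lemma 3(c) and uniqueness of lifts. Let $S_m$ consist of the runs
$$\tau\lambda_1\cdots\lambda_m\,t,\qquad \tau h_1^\ast\,t,\quad\dots,\quad \tau h_\rho^\ast\,t .$$
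The copies of $\tau$ zip together. Let $b$ be the class of their last position. The first run reaches $t$ from $b$, so by R4 every $h_j^\ast$ ends in $b$ too. We show that $S_m$ teaches $W$ for large $m$.

Consider the infinite chain $\tau\lambda_1\lambda_2\cdots$ together with the chains $\tau h_j^\ast$, joined at $s$. Take the least congruence on them that merges the end of every $h_j^\ast$ with the end of $\tau$, and again call that class $b$. Each merge has a finite derivation, so it also holds in $S_m$ for all large $m$. Let $Q$ be the quotient without $s$. As in Lemma 1, it maps to $K$.

The graph $Q$ is connected, lifts to it are unique, and every walk from $g$ lifts from $b$. So $Q$ is a covering $K_H$ with base $b$. By Lemma 3(c), $H$ contains every $h_j$.

Each data arc of $K_H$ comes from a supply path $\pi$, lifted from the end of the lift of some walk $\omega$. The loop for the pair $(\omega,\pi)$ traverses that lift of $\pi$, so the arc is the image of a dependency. By R1 and R2, ports in one web of $K_H$ have equivalent representatives. By R3, $H$ is witty. Therefore $H=F$ and $Q=K$.

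It follows that, for large $m$, any two positions of $\tau$ over the same node are merged in $S_m$. The image of $\tau$ is then a copy of the body with all its data arcs. By R4, every run stays in this copy until it reaches $t$. ∎

For learning from one run, the return condition is necessary.

**Corollary 1** *A cyclic witty workflow is taught by one run iff it is returning and $F$ has no proper witty subgroup.*

*Proof.* By Theorem 1 we need only show that $d(W)=1$ implies that $W$ is returning. Let $\omega$ be the body walk of a teaching run. Any traversal of $\omega$ inside a longer chain has all the dependencies of that run, so it too collapses to a copy of $K$. Extend $\omega$ to a closed directed walk. By R4 the extension stays in the copy, so this walk is null. It contains every arc of $K$. ∎

**Example 1** *Suppose the body contains an action with no inputs, like getNextPassenger in [Yaman et al., 2009]. Every closed directed walk at that node is null by Lemma 3(a), so $W$ is returning. A proper covering has two lifts of the node and violates (W1). Hence one run suffices.*

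The use of runs matters here. Suppose that outdated values were allowed and that every input had a supplier. After $\tau$, a demonstrator could traverse every arc again, giving all new instances of a node the same old arguments. These instances would merge into a copy of $K$, and $\tau$ would zip backwards into it. One such production would always be enough.

### 4.2 The group of a workflow

Let $\Phi$ be the multigraph on the ports of $W$ with one edge for each supply path of each data arc. A walk in $\Phi$ projects to a walk in $K$, obtained by following the supply paths forwards or backwards. A closed walk in $\Phi$ thus determines a conjugacy class in $F$.

**Definition 4 (Workflow group)** *Let $N$ be the normal subgroup generated by these classes. The group of $W$ is $G(W)=F/N$.*

The *rank* of a group is its least number of generators. The trivial group has rank 0.

**Theorem 2** *Let $W$ be cyclic, witty and unary. Then a finite presentation of $G(W)$ can be computed from $W$, and*
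$$d(W)\ \ge\ 1+\operatorname{rank}G(W),$$
*with equality if $W$ is returning.*

*Proof.* Webs of $K_H$ project into webs of $W$, so (W1) can fail in $K_H$ only for two lifts of the same node. Since $W$ is unary, it fails iff two distinct lifts of some port share a web.

Two lifts of a port share a web iff they are joined by a lift of the projection of a closed walk of $\Phi$ at that port. So $H$ is witty iff all lifts of all these projections are closed, that is, iff $H\supseteq N$. Hence $\rho(W)=\operatorname{rank}F/N$, and Theorem 1 applies.

For the presentation, let $K$ have $n$ nodes. Define $N_0$ as we defined $N$, using only the finite subgraph of $\Phi$ formed by supply paths of length at most $2n$. It suffices to show that $N_0=N$.

A longer supply path has the form $\alpha\gamma\beta$, with all factors nonempty, $\gamma$ closed and $|\alpha\gamma|\le n+1$. Remove cycles from $\beta$ to get a simple path $\beta'$. Then $\alpha\gamma\beta'$ and $\alpha\beta'$ are supply paths of length at most $2n$ for the same data arc, so $\gamma$ is trivial modulo $N_0$. We may therefore replace $\alpha\gamma\beta$ by the shorter supply path $\alpha\beta$. Induction on length gives $N_0=N$. ∎

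If $\Phi$ is a forest, then $G(W)=F$ and the lower bound is the cyclomatic number $|E(C)|-|V(C)|+2$ of McCabe [1976].

### 4.3 Every group occurs

Call a presentation *positive* if its relators are nonempty words without inverse letters and every generator occurs in a relator. Every finitely presented group has one. Add a generator $y$ and the relator $x_1\cdots x_ky$, and use this relator to rewrite each $x_i^{-1}$ as a positive word.

**Theorem 3** *From a positive presentation $\Pi$ with $k\ge1$ generators and total relator length $\ell$, one can compute a witty, unary, returning switch loop $W_\Pi$ whose group is the one presented by $\Pi$. It has $k+1$ arms and $O(k\ell)$ nodes.*

*Proof. Construction.* Let the generators be $x_1,\dots,x_k$, and number the arms $0,\dots,k$. For each relator $x_{a_1}\cdots x_{a_m}$ and each index $i$ modulo $m$, place three *readers* $X_i,Y_i,Z_i$ in the trunk. They are supplied by the following *writers*.

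| Writer | Location | Supplies |
|---|---|---|
| $T_i$ | trunk, after all readers | $X_i$ and $Z_{i-1}$ |
| $U_i$ | arm $0$ | $X_i$ and $Y_i$ |
| $V_i$ | arm $a_i$ | $Y_i$ and $Z_i$ |
| three private writers | each arm other than $0$ and $a_i$ | one each of $X_i,Y_i,Z_i$ |

Different relators use different nodes. One further reader $I$ in the trunk has a private writer in every arm except arm $0$. The nodes $f$ and $g$, the branch node and a last node in each arm are additional nodes. Every node that is not a reader is supplied by its predecessors in $K$. All actions are unary and distinct, so $W_\Pi$ is witty.

*The group.* $F$ is free on the iterations $x_0,\dots,x_k$. The word of a walk is read from the first arcs of arms that it traverses. Tracing backwards from the readers gives all their supply paths:

- $T_i$ reaches $X_i$ only through arm $a_i$, with word $x_{a_i}$.
- $T_{i+1}$ reaches $Z_i$ only through arm $0$, with word $x_0$.
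- Each data arc from an arm to $X_i$, $Y_i$ or $Z_i$ has one supply path, with empty word.
- Each data arc to $I$ has one supply path with word $x_0^j$ for every $j\ge0$.

In $\Phi$, the input of $g$ is the center of a star component. Every other input of a non-reader is a leaf. After repeatedly deleting leaves, we are left with the parallel edges at $I$ and one cycle for each relator,
$$T_1,X_1,U_1,Y_1,V_1,Z_1,T_2,\ \dots,\ Z_m,T_1 .$$
The parallel edges impose $x_0=1$. The cycle has word $\prod_i x_{a_i}x_0^{-1}$. So $\Pi$ presents $G(W_\Pi)$.

*Returning.* By Lemma 3(a) at $I$ and Lemma 3(b), the three visits of $g$ in $x_0^2$ are merged after any primed chain. In particular $x_0^2$ is null. Every other arm occurs in a relator, so it remains to show that for each relator the loop
$$x_0^2\,x_{a_1}\,x_0^2\,x_{a_2}\cdots x_{a_m}\,x_0^2$$
is null.

Number the blocks $x_0^2$ from $0$ to $m$, and let $b_j$ be the class of $g$ in block $j$. All traversals of the trunk from $b_j$ zip together. Write $n^{(j)}$ for the resulting class of a trunk node $n$. For $1\le j\le m$:

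- In the first iteration of block $j$, reader $X_j$ reads from $T_j^{(j-1)}$, and $Y_j,Z_j$ read from one instance of $V_j$.
- In the second, $X_j,Y_j$ read from one instance of $U_j$, and $Z_j$ reads from $T_{j+1}^{(j)}$.

By R1 and R2, the outputs of $T_j^{(j-1)}$ and $T_{j+1}^{(j)}$ are equivalent. Chaining over $j$, so are the outputs of $T_1^{(0)}$ and $T_1^{(m)}$. R3 merges these nodes, and zipping backwards gives $b_0=b_m$. ∎

**Example 2** *The presentation $\langle x_1\mid x_1^2,x_1^3\rangle$ gives a loop around a two-way branch that one run teaches. The presentation $\langle x_1\mid x_1^2,x_1^4\rangle$ gives one that needs two runs. In the second case, no single run rules out the witty workflow that fixes the parity of the number of visits to arm 1.*

### 4.4 Three arms

We need a form of the Adian–Rabin theorem [Rabin, 1958] for positive presentations on two generators. We derive it from the following standard result [Lyndon and Schupp, 1977, Section V.9]. If a symmetrized set of relators in a free product satisfies $C'(1/6)$, then every free factor embeds in the quotient. Here $C'(1/6)$ means that every relator has more than six syllables, and every piece has fewer than one sixth as many syllables as a relator that it begins.

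Fix a finitely presented group $B$ with unsolvable word problem, given by the Novikov–Boone theorem. Let $y_1,\dots,y_n$ be its generators, all nontrivial.

**Lemma 4** *From a word $w$ in the $y_i$ one can compute a positive presentation $\Pi_w$ on two generators. Its group is trivial if $w=1$ in $B$, and has rank 2 otherwise.*

*Proof.* Choose disjoint intervals $J_0,\dots,J_{n+2}$, each of 50 integers greater than 1. Take the quotient of $B\ast\langle u\rangle\ast\langle v\rangle$ by the relators
$$\prod_{j\in J_0}u^jv^j,\qquad\qquad y_i\prod_{j\in J_i}u^jv^j\quad(1\le i\le n),$$
$$uw\prod_{j\in J_{n+1}}(u^jwu^{-j})(v^jwv^{-j}),\qquad vw\prod_{j\in J_{n+2}}(v^jwv^{-j})(u^jwu^{-j}).$$
If $w=1$, the last two relators give $u=v=1$, and then the group is trivial.

Suppose $w\ne1$. The relators are cyclically reduced and have at least 100 syllables. Among the cyclic relators and their inverses, each ordered pair of adjacent syllables consisting of a power of $u$ and a power of $v$ occurs at most once. Any six consecutive syllables contain such a pair. So a piece contains at most five whole syllables and has length at most seven. Hence $C'(1/6)$ holds and $B$ embeds. As $B$ is not abelian, the quotient is not cyclic.

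Finally, eliminate the $y_i$ using the second family of relators. The first relator expresses $u^{-1}$ and $v^{-1}$ as positive words. Substituting these into the other relators gives $\Pi_w$. ∎

**Theorem 4 (undecidability)** *Let $W_w=W_{\Pi_w}$, a witty unary switch loop with three arms.*

1. *Three runs of at most five iterations each teach $W_w$.*
2. *$d(W_w)=1$ if $w=1$ in $B$, and $d(W_w)=3$ otherwise. So it is undecidable whether one run suffices, and likewise whether two do.*
3. *Among the $W_w$ that one run teaches, no computable function of the number of nodes bounds the total length of a shortest teaching set of at most two runs.*

*Proof.* (1) Let the first run take arms $1,2,0,0$. Let the other two repeat it and then take arm $1$ and arm $2$ respectively.

The visits of $I$ in the third and fourth iterations read from the same instance, so they merge. By zipping, the last three visits of $g$ in the first run lie in one class $b$. The common prefixes of the runs merge, and by R4 so do their last visits of $g$. Thus $x_0$, $x_1$ and $x_2$ all close at $b$ and form a copy of $K$. The first two iterations zip backwards into this copy. Every data arc occurs in the first run, because each arm is followed there by another iteration.

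(2) This follows from Theorems 2 and 3 and Lemma 4.

(3) Whether a given sample teaches $W_w$ is decidable by running WIT. A computable bound would therefore decide (2) by exhaustive search. ∎

The obstacle also applies to logs collected without a teacher. Choose the arms independently from a fixed distribution with full support. If $d(W_w)=1$, a long run contains the body walk of a teaching run with probability tending to 1. That part collapses to a copy of $K$, and the rest zips into it. So it is undecidable whether WIT converges to $W_w$ on one growing random log.

**Corollary 2** *Fix $\varepsilon\in(0,1/2)$. For witty unary switch loops with $n$ nodes and any number of arms, no algorithm distinguishes $d(W)=1$ from $d(W)>n^{1/2-\varepsilon}$.*

*Proof.* Apply Theorem 3 to the free product of $c$ copies of $\Pi_w$. Rank is additive over free products, by Grushko's theorem [Lyndon and Schupp, 1977], so $d(W)$ is $1$ or $2c+1$. Also $n=O(c^2\ell)$, where $\ell$ is the total relator length of $\Pi_w$. Choose $c$ so large that $2c+1>n^{1/2-\varepsilon}$. ∎

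### 4.5 Two arms

**Theorem 5** *For witty unary switch loops with two arms, it is decidable whether $d(W)=1$.*

*Proof. Reduction to a trivial group.* Call $x_a$ *idle* if it passes through a node whose input has a supplier, but none on $x_a$.

In a single run each input has at most one dependency. So a first merge can only join two visits of one node that read from the same instance. The closed walk between them meets no supplier of that input, and it contains an idle cycle. If neither iteration is idle, nothing is merged and $d(W)>1$.

Suppose then that $x_0$ is idle. A supply path to the node concerned can be extended once around $x_0$, so $x_0\in N$. Thus $G(W)$ is cyclic, and we can decide from its presentation whether it is trivial. If it is not, then $d(W)>1$. Assume that it is. By Theorem 2, $d(W)=1$ if $W$ is returning.

*Linked words.* Let $y$ be a word in $x_0,x_1$, viewed as a directed walk. The *level* of a position is the number of times arm 1 has been entered up to it. Form a graph $\Lambda(y)$ on the pairs (level, port of $W$), with an edge for each occurrence of a supply path in $y$. Call $y$ *linked* if $\Lambda(y)$ connects two copies of one port at different levels. We claim that $d(W)=1$ iff some word is linked.

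Suppose the iterations of a run spell a word $y$ that is not linked. Relate positions with equal level and node, and relate ports by the components of $\Lambda(y)$. Since $W$ is witty and $y$ is not linked, this is a congruence. So WIT never merges different levels, no cycle of its output passes through arm 1, and the run does not teach $W$.

Conversely, let $y$ be linked. Doubling an occurrence of $x_0$ preserves every edge of $\Lambda(y)$. Indeed, a supply path with that whole iteration in its interior remains a supply path, and any other supply path still occurs unchanged at the same levels. So we may assume that every maximal block of $x_0$'s has even length.

Traverse $y$ after a primed chain. By Lemma 3(a,b), the visits of $g$ at level $i$ lie in one class $b_i$. By zipping, all positions with equal level and node are merged. Since $y$ is linked, R1–R3 merge two visits of one node at levels $h<h'$ determined by $y$. Zipping to $g$ gives $b_h=b_{h'}$.

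As $x_1$ leads from $b_i$ to $b_{i+1}$, zipping in both directions shows that the sequence $b_i$ has period $h'-h$. This remains true if more copies of $x_1$ are appended. Append them until the last level is a multiple of $h'-h$. The result is a null loop through arm 1. Since $x_0^2$ is also null, $W$ is returning. This proves the claim.

*Decision.* There are finitely many ports. Equality of levels, supply paths and connectivity in $\Lambda(y)$ are all definable in monadic second-order logic over $y$. Satisfiability of this logic over finite words is decidable [Büchi, 1960], so we can decide whether a linked word exists. ∎

## 5 Related Work

The closest work is [Yaman *et al.*, 2009], whose completeness theorem provides a finite sample but does not determine its size. Lemma 1 extends their soundness theorem. Rule R4 is the node-labelled form of Angluin's [1982] algorithm for zero-reversible automata. She showed that this algorithm returns the smallest such language containing the sample, and Lemma 2 rests on the same idea. Characteristic samples [de la Higuera, 1997] and complete logs [van der Aalst *et al.*, 2004] give sufficient conditions for recovering a target. We know of no earlier determination of the least number of traces for a miner that uses dataflow.

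The operation in R4 is also Stallings' [1983] folding, and its connection with reversible automata is well known [Berthé *et al.*, 2015]. For folding alone, counting traces amounts to counting generators of a free group. The new feature is that dataflow supplies arbitrary relations. Our upper bound resembles coset enumeration [Todd and Coxeter, 1936] and Stephen's [1990] procedure for inverse monoids. The difference is that a demonstrator can only move forwards, which is why null loops are needed.

Lemma 4 is a routine variant of known constructions. A two-generator form of the Adian–Rabin theorem appears in [Miller, 1992]. The term "web" comes from register allocation.

The number $d(W)$ is a relative of the teaching dimension [Goldman and Kearns, 1995]. Beros *et al.* [2016] and Caro [2021] prove undecidability results for teaching in which concepts or classes are specified by programs. In Theorem 4 the class is fixed, the targets are finite graphs, the learner runs in polynomial time, and every target comes with a teaching set of three runs of linear length.

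## 6 Conclusions

We have determined how many runs are needed to teach a cyclic, witty, returning workflow. For unary actions the number is one more than the rank of a group read from the dataflow, and every finitely presented group occurs. For unary switch loops, learnability from one run is decidable with two arms and undecidable with three. A system that accepts a few short demonstrations can therefore require less demonstration time than one that insists on a single trace, by a margin that no computable function bounds.

For cyclic workflows that are not returning, we have proved only the lower bounds and that one run never suffices. Their exact number of demonstrations remains open, as does that of workflows with several strongly connected components.
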